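\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{assumption}[definition]{Assumption}

\newcommand{\C}{\mathbb{C}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\ee}{\mathrm{e}}
\newcommand{\nm}[1]{\lVert #1\rVert}

\title{Stable and accurate neural networks for analysis-sparse\\ inverse problems are hard to train}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
When the sparsifying transform is known, unrolling yields small neural networks, such as NESTANets, that solve analysis-sparse inverse problems stably and accurately. We ask whether networks of the same quality can be learned when the transform is unknown, and show that in general they cannot be learned efficiently. Take any measurement matrix and orthonormal basis that satisfy the robust null space property, in the usual compressed sensing regime. We construct signals that are exactly sparse under an arbitrarily small perturbation of this basis. A NESTANet recovers them up to the noise level, and polynomially many examples determine such a network. Nevertheless, every training procedure that uses polynomially many statistical queries has an error floor, whatever architecture it trains. When the number of measurements is proportional to the sparsity, this floor is independent of the dimension and persists for exponentially small random noise. Reaching inverse polynomial accuracy has superpolynomial cost. These bounds are unconditional. If sparse parities with noise are hard to learn, then a floor independent of the noise level holds for all polynomial-time algorithms. Thus the cost of training alone can force an accuracy-stability tradeoff that the inverse problem itself does not have.
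\end{abstract}

\section{Introduction}

A discrete linear inverse problem asks for a vector $x\in\C^N$ given the data
\[
y=Ax+e,
\]
where $A\in\C^{m\times N}$ is known and $e$ is noise. If $m<N$, some prior knowledge of $x$ is required. The analysis-sparse model supposes that $W^*x$ has about $s$ significant entries for a suitable matrix $W$. Compressed sensing then gives stable recovery from a number of measurements that is linear in $s$, up to logarithmic factors \cite{FR}.

\subsection{Constructed networks and trained networks}

Trained reconstruction networks can be very accurate, but they can also be unstable \cite{Antun,Gott}. The architectures themselves need not be at fault. Colbrook, Antun and Hansen \cite{CAH} built stable and accurate networks for sparsity in an orthonormal basis. Neyra-Nesterenko and Adcock \cite{NA} did so for arbitrary frames by unrolling a restarted form of the NESTA algorithm. Their networks, called NESTANets, have linear width, and their error decays exponentially with the depth down to the level of the noise and the model error. See \cite{CMR,Kratsios} for recent accounts of such constructions.

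The weights of a NESTANet are computed from $W$. In applications the best transform is unknown, which is a main reason for using data. Whether such networks can be learned is left open in \cite{NA}, where the closing problem is to combine unrolling with learning so as to beat handcrafted methods without losing stability.

\subsection{Contributions and related work}

We study the most basic form of this problem. \emph{Suppose that the signals are exactly sparse under an unknown transform to which the NESTANet theory applies. Can an efficient training procedure produce a network, of any kind, with a comparable guarantee?}

We show that the answer is no, unless further assumptions are made on the distribution of the signals. This remains so in very favourable circumstances. The unknown transform is square, its condition number is arbitrarily close to one, and the procedure is told an orthonormal basis $\Phi$ that is arbitrarily close to it. On our examples training improves on the error bound of the handcrafted network built from $\Phi$ by a factor of at most $O(\sqrt{m/s})$, although a small change of that network is accurate to the noise level. We prove this unconditionally for statistical query procedures (Theorem~\ref{thm:sq}), and for general algorithms under an assumption on noisy parities (Theorem~\ref{thm:circ}). These theorems concern $m\le s^{1+c}$ for small $c$. For the remaining range below $m=s^2$, we show that an efficient statistical query procedure would improve the classical bounds on matrix rigidity by a polynomial factor (Theorem~\ref{thm:rigid}).

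The closest earlier barrier is that of \cite{CAH}, where networks that approximate the minimizers of certain optimization problems exist but cannot be computed from inexact input. That barrier is removed in the same paper by the robust null space property. Ours holds under this property. Dictionary learning is NP-hard \cite{Tillmann}, but that result concerns finding a dictionary for a finite data set. It does not restrict a procedure that may output any reconstruction map. Computational obstacles to robust learning are known for specially designed classification problems \cite{BLPR,DNV}.

There are two kinds of positive results. If the coefficients follow a suitable random model, then a sparsifying basis can be found, or refined, in polynomial time \cite{SWW,SQW,AGMM}. With no such model, Hazan and Ma \cite{HM} and Bhaskara and Tai \cite{BT} learn approximate codes whose length grows polynomially with the reciprocal of the error. For fixed polynomial cost, Theorem~\ref{thm:sq} shows that polynomial growth is also unavoidable for the number of linear measurements, even for a well-conditioned basis and an arbitrary decoder.

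Our proofs use a known fact: parity agrees on most inputs with a real polynomial of much lower degree. Daniely \cite{Daniely} used this to prove the hardness of learning halfspaces, and Alman and Williams \cite{AW} used it to show that Walsh--Hadamard matrices are not rigid. The variance argument for statistical queries is also standard \cite{Blum,FGRVX}. What is new is a way of turning such approximations into sparse signals whose small entries look like continuous random variables. We treat each binary digit of these entries separately, and this makes the error floor independent of the noise level.

\subsection{Outline}

Section~\ref{sec:res} states and discusses the results. Section~\ref{sec:hide} constructs the signals. Section~\ref{sec:sq} shows that they are hard to distinguish from signals that cannot be recovered at all. The main theorems are proved in Section~\ref{sec:final}, and Section~\ref{sec:conc} lists open problems.

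\section{Results and discussion}\label{sec:res}

We write $\nm{\cdot}$ for the Euclidean norm and the spectral norm, and $\sigma_s(z)_{\ell^p}$ for the $\ell^p$-distance from $z$ to the $s$-sparse vectors. Logarithms are natural unless a base is shown.

\subsection{NESTANets and the learning problem}

\begin{definition}
Let $A\in\C^{m\times N}$ and $W\in\C^{N\times M}$. The pair $(A,W)$ has the \emph{robust null space property (rNSP)} of order $s$ with constants $0<\rho<1$ and $\gamma>0$ if
\[
\nm{(W^*v)_S}\le \frac{\rho}{\sqrt s}\nm{(W^*v)_{S^c}}_{\ell^1}+\gamma\nm{Av}
\qquad\text{for all } v\in\C^N \text{ and } |S|\le s .
\]
\end{definition}

\begin{theorem}[NESTANets {\cite[Thm.~1]{NA}}]\label{thm:nesta}
Suppose that $(A,W)$ has the rNSP of order $s$, that $AA^*=\nu I$ for some $\nu>0$, and that $\nm{x}^2\le\nm{W^*x}^2\le\beta\nm{x}^2$ for all $x$. For all $\eta\ge0$, $\chi>0$ and $j\ge1$, there is a network $\cN$ of width at most $3N+M$ and depth at most $c_2 j\sqrt{M/s}$ such that
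\[
\nm{x-\cN(Ax+e)}\le c_1\chi+2^{-j}
\]
whenever $\nm x\le1$, $\nm e\le\eta$ and $\sigma_s(W^*x)_{\ell^1}/\sqrt s+\eta\le\chi$. The constants $c_1,c_2$ depend on $\rho,\gamma,\beta$ only.
\end{theorem}

For the rest of the paper we fix integers $1\le s\le m\le N/5$, a matrix $A\in\C^{m\times N}$, a unitary matrix $\Phi\in\C^{N\times N}$, and numbers
\[
\Lambda\ge m/s,\qquad 0<\delta\le1 .
\]
Here $\Phi$ is a handcrafted basis, such as a wavelet basis. The number $\Lambda$ bounds the oversampling, and $\delta$ bounds the distance from $\Phi$ to the true transform.

\begin{definition}\label{def:inst}
Let $\epsilon>0$, let $B\ge8$ be an integer and put $\eta=2^{-B}\epsilon\nm A$. An \emph{$(\epsilon,B)$-instance} consists of a probability measure $\mu$ on $\C^N$, a matrix $W\in\C^{N\times N}$, a unitary matrix $U\in\C^{N\times N}$ and a random vector $e$ such that:
\begin{enumerate}
\item[(a)] $W$ and $U$ are within distance $\delta$ of $\Phi$, and each differs from $\Phi$ in at most $5m$ columns;
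\item[(b)] every $x$ in the support of $\mu$ satisfies $\nm x\le 1$ and
\[
\sigma_s(W^*x)_{\ell^1}=0,\qquad
\frac{\sigma_s(U^*x)_{\ell^1}}{\sqrt s}\le\sqrt\Lambda\,\delta^2\epsilon,\qquad
\frac{\sigma_s(\Phi^*x)_{\ell^1}}{\sqrt s}\le2\sqrt\Lambda\,\epsilon;
\]
\item[(c)] $e$ is independent of the signals and $\nm e\le\eta$.
\end{enumerate}
\end{definition}

If the NESTANet theory applies to $\Phi$, then every instance is solved by a small network, and few examples are needed to identify one.

\begin{theorem}[Good networks exist and are determined by the data]\label{thm:exist}
Suppose that $(A,\Phi)$ has the rNSP of order $s$, that $AA^*=\nu I$ for some $\nu>0$, and that $\delta\le(1-\rho)/(36\sqrt\Lambda)$. For every instance and $j\ge1$, there is a NESTANet of width at most $4N$ and depth at most $c_2j\sqrt{N/s}$ such that
\begin{equation}\label{eq:goal}
\sup_{\nm e\le\eta}\nm{x-\cN(Ax+e)}\le c_1\eta+2^{-j}
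\end{equation}
for every $x$ in the support of $\mu$, where $c_1,c_2$ depend on $\rho,\gamma$ only. Moreover, for $0<\alpha<1/2$, a search of unlimited cost using $O(N^2\alpha^{-1}\log(N/\alpha))$ independent examples from $\mu$ finds, with probability at least $1-\alpha$, a NESTANet of this size that satisfies \eqref{eq:goal} on a set of $\mu$-measure at least $1-\alpha$.
\end{theorem}

\subsection{Main results: efficient training has an error floor}

A \emph{training procedure} knows $A$, $\Phi$, all the parameters and the law of $e$. It may be randomized. After gathering information about $\mu$, it outputs an arbitrary Borel map $\cN:\C^m\to\C^N$. We say that it \emph{fails} on an $(\epsilon,B)$-instance if
\[
\Prob\Big(\nm{x-\cN(Ax+e)}\ge\frac{\epsilon}{100}\Big)\ge\frac9{10},
\]
where the probability is over the training, a new signal $x\sim\mu$, and $e$. This error exceeds the noise level by the factor $2^B/(100\nm A)$.

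\begin{definition}[\cite{Kearns,FGRVX}]
A \emph{statistical query procedure of cost $Q$} adaptively chooses at most $Q$ Borel functions $F:\C^N\to[-1,1]$. For each of them it is given some number within $1/Q$ of $\E_\mu F$. Its other computations are unrestricted. It fails on an instance if it does so for some admissible choice of these answers.
\end{definition}

This model includes gradient descent on any architecture of polynomial size, provided the gradients are polynomially bounded and their means are evaluated to inverse polynomial accuracy. The loss may involve added noise or adversarial perturbations.

\begin{theorem}[Unconditional hardness of training]\label{thm:sq}
There is an absolute constant $C_0$ with the following property. Let $K\ge1$ and $B\ge8$ be integers, put $b=C_0K\log(2K)$, and suppose that
\begin{equation}\label{eq:range}
(2K\Lambda B)^b\le m .
\end{equation}
Then every statistical query procedure of cost $m^K$ fails on some $(\epsilon,B)$-instance with
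\[
\epsilon=\delta\,(2K\Lambda)^{-b}.
\]
\end{theorem}

The essential point is that $\epsilon$ depends on neither $m$ nor $B$.

Next we allow the procedure to inspect individual examples. A \emph{circuit procedure of size $Q$} is a randomized Boolean circuit with at most $Q$ gates. It has access to $Q$ independent examples from $\mu$ and to $y=Ax+e$, and it outputs a reconstruction in binary. It therefore represents training and evaluation together. Input is inexact, as in \cite{CAH}: each real number is supplied as a multiple of $2^{-Q}$ that lies within $2^{-Q}$ of it. Failure again refers to some admissible choice of these approximations.

An example of a \emph{$k$-sparse parity with noise rate $p$} is a pair $(g,\xi(-1)^{|S\cap g|})$. Here $S\subseteq[n]$ is a fixed unknown set of size $k$, the set $g\subseteq[n]$ is uniformly random, and $\xi$ is an independent sign that equals $-1$ with probability $p$.

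\begin{assumption}\label{ass:par}
There is $c_*>0$ such that, for every fixed $k\ge1$ and $0<p<1/2$ and all sufficiently large $n$, no randomized circuit of size $n^{c_*k}$ recovers every $S$ from such examples with probability at least $2/3$.
\end{assumption}

This is the nonuniform version of a common hypothesis in learning theory; see, e.g., \cite{KK}. The algorithm of \cite{Valiant}, which improves on exhaustive search, still takes time $n^{\Omega(k)}$.

\begin{theorem}[Hardness for all efficient algorithms]\label{thm:circ}
Suppose that Assumption~\ref{ass:par} holds. For every integer $K\ge1$ and all $\Lambda,\delta$, there is $\epsilon>0$ with the following property. For every $B\ge8$ and all sufficiently large $m$, if $N,\nm A\le m^K$, then every circuit procedure of size $m^K$ fails on some $(\epsilon,B)$-instance.
\end{theorem}

Condition \eqref{eq:range} restricts the oversampling to a small power of $m$. Our last result concerns $m\approx s^{1+\alpha}$ for any $\alpha<1$.

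\begin{theorem}[Efficient training would imply matrix rigidity]\label{thm:rigid}
Fix $0<\alpha<1$ and an integer $K\ge1$. For each large $m$, let $s=\lceil m^{1/(1+\alpha)}\rceil$ and $\Lambda=m/s$, and choose any $N,A,\Phi,\delta$ as above with $\nm A\le m^K$. Suppose that for all $\epsilon$ and $B$, some statistical query procedure of cost $m^K$ has error at most $m^K\eta$ with probability at least $1/2$ on every $(\epsilon,B)$-instance. Then there is $c>0$ such that, for all large $r$, every Hadamard matrix of order $n\ge r^{13K}$ differs from every real matrix of rank $r$ in at least $cn^2/(r^\alpha\log^4r)$ entries.
\end{theorem}

The classical lower bound for this number of entries is of order $n^2/r$ \cite{KR}.

\subsection{Discussion}

First, consider the proportional regime, in which $N/s$ is a large constant and $m=\lfloor N/5\rfloor$. A Gaussian matrix, after its rows are orthogonalized and rescaled, then satisfies the hypotheses of Theorem~\ref{thm:exist} with high probability, with $\rho$, $\gamma$ and $\nm A$ independent of the dimension. A NESTANet of depth $O(\log(1/\eta))$ has error $O(\eta)$. By Theorem~\ref{thm:sq} with $B=\lfloor m^{1/(2b)}\rfloor$, every statistical query procedure of cost $m^K$ has error bounded below by a positive constant, although $\eta$ is exponentially small in a power of $m$. In Fourier imaging with wavelets one typically has $\Lambda=(\log m)^{O(1)}$, and the floor is then $(\log m)^{-O(1)}$.

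Second, $K$ may grow with $m$. Suppose that $\Lambda$ and $1/\delta$ are polylogarithmic, and take $B=\lceil\log^2m\rceil$. For every fixed $\alpha>0$, Theorem~\ref{thm:sq} shows that reaching the error $m^{-\alpha}$ has statistical query cost
\[
m^{\Omega(\log m/(\log\log m)^2)} .
\]

Third, the theorems give an accuracy-stability tradeoff. If a procedure fails and its output has Lipschitz constant at most $2^B/(200\nm A)$, then its error on \emph{noiseless} data is at least $\epsilon/200$ with probability at least $9/10$. The tradeoffs of \cite{Gott} arise from distinct signals that have nearly equal measurements. Under the hypotheses of Theorem~\ref{thm:exist}, no such signals occur here.

Fourth, the hardness does not depend on $W$ being nonorthogonal. The proof of Theorem~\ref{thm:exist} also applies to $U$, and gives a NESTANet with error $O(\sqrt\Lambda\delta^2\epsilon+\eta)$. For small $\delta$ and large $B$, this is smaller than the floor by an arbitrarily large factor. The NESTANet built from $\Phi$ needs no data and has error $O(\sqrt\Lambda\epsilon+\eta)$.

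Finally, these are worst-case results. Our signals are not models of natural images, and the floor is small and decreases as $K$ grows. What the theorems exclude is an efficient training guarantee of the form \eqref{eq:goal} that rests on sparsity and the rNSP alone.

\section{Hiding random bits in sparse signals}\label{sec:hide}

In the basis $\Phi$, our signals have a short block of large coefficients and a long block of small ones. Each small coefficient usually equals a hidden linear function of the large block. Subtracting these functions makes the signal sparse. The exceptional cases prevent the functions from being found.

\subsection{Sources of bits}

\begin{definition}\label{def:source}
An \emph{$(r,p,R)$-source}, where $R\ge1$, consists of finite sets $\mathcal S$ and $\mathcal G$ with their uniform measures, and maps $\psi:\mathcal S\times\mathcal G\to\{\pm1\}$, $\phi:\mathcal S\to\R^r$ and $u:\mathcal G\to\R^r$, such that
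\begin{enumerate}
\item[(i)] $\Prob_S\big(\langle\phi(S),u(g)\rangle\ne\psi(S,g)\big)\le p$ and $\nm{u(g)}\le R$ for every $g$;
\item[(ii)] $\E_S\,\phi(S)\phi(S)^\top\preceq I$, and $\nm{\phi(S)}^2\le m^{1/4}$ for every $S$.
\end{enumerate}
Its \emph{correlation} is $\E_{g,g'}\big|\E_S\,\psi(S,g)\psi(S,g')\big|$, where $g$ and $g'$ are independent.
\end{definition}

We use one source for each binary digit. In this section and in Section~\ref{ss:general}, we assume that we are given $(r_l,p_l,R_l)$-sources $(\psi_l,\phi_l,u_l)$ for $l=1,\dots,B$, where
\[
p_l=\frac1{64\Lambda l^2},
\]
and that, for a sufficiently large absolute constant $m_0$,
\begin{equation}\label{eq:stand}
m\ge m_0,\quad s\ge\sqrt m,\quad B\le m^{1/8},\quad \sum_lr_l\le\frac s2,\quad
\epsilon\le\frac\delta6\Big(\sum_l2^{-l}R_l^2\Big)^{-1/2}.
\end{equation}

\subsection{The signals and their sparsifying transform}

Let $h=4m$. A \emph{key} $\omega$ consists of elements $S_{il}\in\mathcal S_l$ and signs $\tau_{il}$, for $i\in[h]$ and $l\in[B]$. In a random key these are all independent and uniform.

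Given a key, we generate a signal as follows. Draw independent uniform elements $g_l\in\mathcal G_l$, and independent signs $\xi_{il}$ with $\Prob(\xi_{il}=-1)=p_l$. Define
\[
z_{il}=\tau_{il}\,\xi_{il}\,\psi_l(S_{il},g_l),\qquad f_i=\sum_{l=1}^B2^{-l}z_{il},
\]
and
\begin{equation}\label{eq:signal}
x=\Phi\begin{pmatrix}x^{(1)}\\x^{(2)}\\0\end{pmatrix},\qquad
x^{(1)}=\Big(\frac{2^{-l/2}}{2R_l}\,u_l(g_l)\Big)_{l=1}^B,\qquad
x^{(2)}=\frac{\epsilon}{\sqrt h}\,f .
\end{equation}
The first two blocks have at most $5m\le N$ entries in total. We have $\nm{x^{(1)}}\le1/2$ and $\nm{x^{(2)}}\le\epsilon\le1/2$, so $\nm x\le1$. Let $\mu_\omega$ be the law of $x$.

Let $E_l\in\R^{h\times r_l}$ have the rows $\tau_{il}\phi_l(S_{il})^\top/\sqrt h$, and set
\[
H=(H_1,\dots,H_B),\qquad H_l=2\epsilon\,2^{-l/2}R_lE_l,\qquad
W^*=\begin{pmatrix}I&0&0\\-H&I&0\\0&0&I\end{pmatrix}\Phi^* .
\]
We call a key \emph{good} if $\nm H\le\delta/2$ and $W^*x$ is $s$-sparse with $\mu_\omega$-probability at least $1-\ee^{-s/24}$. For a good key, let $\mu'_\omega$ be $\mu_\omega$ conditioned on this sparsity event. Finally, let $\zeta$ be independent and uniform on $[-2^{-B},2^{-B}]^h$, and define the noise by
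\begin{equation}\label{eq:noise}
e=A\Phi\,\big(0,\ \epsilon\zeta/\sqrt h,\ 0\big).
\end{equation}
Its law does not depend on the key, and $\nm e\le\eta$.

\begin{lemma}\label{lem:good}
A random key is good with probability at least $0.99$. For every good key, $\mu'_\omega$, $W$ and $e$ belong to an $(\epsilon,B)$-instance.
\end{lemma}

\begin{proof}
The matrix $E_l^\top E_l$ is the average of $h$ independent copies of $\phi_l\phi_l^\top$. Its expected squared Frobenius distance from its mean is at most $m^{1/2}/h\le m^{-1/2}$. By Markov's inequality and Definition~\ref{def:source}(ii), we have $\nm{E_l}^2\le2$ for all $l$, except with probability $Bm^{-1/2}\le m^{-3/8}$. In that case
\[
\nm H^2\le\sum_l\nm{H_l}^2\le8\epsilon^2\sum_l2^{-l}R_l^2\le\delta^2/4 .
\]

Next, $W^*x=(x^{(1)},\,x^{(2)}-Hx^{(1)},\,0)$, and
\[
(x^{(2)}-Hx^{(1)})_i=\frac\epsilon{\sqrt h}\sum_l2^{-l}\tau_{il}
\Big(\xi_{il}\psi_l(S_{il},g_l)-\langle\phi_l(S_{il}),u_l(g_l)\rangle\Big).
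\]
Condition on $g_1,\dots,g_B$, leaving the key and the signs $\xi_{il}$ random. These $h$ entries are then independent, and each is nonzero with probability at most $2\sum_lp_l\le1/(16\Lambda)$. The expected number of nonzero entries is at most $s/4$. By Chernoff's bound, this number exceeds $s/2$ with probability at most $\ee^{-s/12}$. Since $x^{(1)}$ has at most $s/2$ entries, Markov's inequality shows that the second condition for a good key fails with probability at most $\ee^{-s/24}$. This proves the first claim.

For a good key, put $T_1=(I-H^\top H)^{1/2}$, $T_2=(I-HH^\top)^{1/2}$ and
\[
U^*=\begin{pmatrix}T_1&H^\top&0\\-H&T_2&0\\0&0&I\end{pmatrix}\Phi^* .
\]
This matrix is unitary because $HT_1=T_2H$. Also $\nm{T_j-I}\le\nm H^2\le\delta^2/4$ for $j=1,2$, which gives Definition~\ref{def:inst}(a). The second block of $U^*x$ differs from that of $W^*x$ by $(T_2-I)x^{(2)}$. Hence $\sigma_s(U^*x)_{\ell^1}\le\sqrt h\,\delta^2\epsilon/4$ whenever the first block of $W^*x$ and the nonzero entries of its second block together occupy at most $s$ positions. We understand the sparsity event in the definition of a good key in this sense; it is the event whose probability was bounded above. Lastly, $\sigma_s(\Phi^*x)_{\ell^1}\le\nm{x^{(2)}}_{\ell^1}\le\sqrt h\,\epsilon$. Since $h\le4\Lambda s$, part (b) follows.
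\end{proof}

\subsection{A reference distribution that cannot be recovered}

Let $\mu_0$ be the law of \eqref{eq:signal} when the bits $z_{il}$ are replaced by independent uniform signs, independent of the $g_l$. Since the signs $\tau_{il}$ are uniform, we have $\mu_0=\E_\omega\mu_\omega$.

\begin{lemma}\label{lem:null}
Let $x\sim\mu_0$ and let $e$ be given by \eqref{eq:noise}. For every Borel map $\cN$,
\[
\Prob\big(\nm{x-\cN(Ax+e)}\le\epsilon/80\big)\le49^{-m}.
\]
\end{lemma}

\begin{proof}
Condition on $g_1,\dots,g_B$. The vector $\tilde f=f+\zeta$ is uniform on $[-1,1]^h$. The data $y=Ax+e$ are a real affine function of $\tilde f$, of rank at most $2m$. Hence $y$ is constant on the translates of some subspace $Z\subset\R^h$ of dimension $2m$.

Let $\hat f(y)$ be the real part of the second block of $\Phi^*\cN(y)$, multiplied by $\sqrt h/\epsilon$. On the event in question,
\[
\nm{\tilde f-\hat f(y)}\le\sqrt h\,(1/80+2^{-B})\le\sqrt h/60 .
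\]
On each translate of $Z$, this confines $\tilde f$ to a ball of radius $\sqrt h/60$. The translates that meet the cube are indexed by points in the ball of radius $\sqrt h$ in $Z^\perp$. In dimension $2m$, a ball of radius $t\sqrt h$ has volume $(\pi t^2h)^m/m!\le(4\pi\ee t^2)^m$. By Fubini's theorem, the probability is at most
\[
2^{-4m}(4\pi\ee)^{2m}60^{-2m}=(\pi\ee/60)^{2m}\le49^{-m}. \qedhere
\]
\end{proof}

\section{Indistinguishability}\label{sec:sq}

\subsection{Statistical queries}\label{ss:general}

\begin{lemma}\label{lem:sq}
Assume \eqref{eq:stand}, let $1\le K\le\log m$, and suppose that every source has correlation at most $m^{-6K}$. Then every statistical query procedure of cost $Q=m^K$ fails on the instance of some good key.
\end{lemma}

\begin{proof}
Let $|F|\le1$. Draw a random key $\omega$, and then two independent signals $x,x'$ from $\mu_\omega$. Condition on their elements $g_l$ and $g'_l$. The pairs $(z_{il},z'_{il})$ are then independent of one another. Each has uniform marginals, and
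\[
|\E z_{il}z'_{il}|\le c_l:=\big|\E_S\,\psi_l(S,g_l)\psi_l(S,g'_l)\big| .
\]
Each pair is therefore within total variation distance $c_l/2$ of a pair of independent uniform signs. Summing these distances and averaging over $g_l,g_l'$ gives
\begin{equation}\label{eq:var}
\E_\omega\big(\E_{\mu_\omega}F-\E_{\mu_0}F\big)^2=\E F(x)F(x')-(\E_{\mu_0}F)^2\le h\sum_l\E c_l\le4Bm^{1-6K}.
\end{equation}

Run the procedure, answering every query $F$ by $\E_{\mu_0}F$. Its queries and its output $\cN_0$ are then independent of $\omega$. By \eqref{eq:var}, Chebyshev's inequality and a union bound, some answer differs from $\E_{\mu_\omega}F$ by more than $1/(2Q)$ with probability at most
\[
Q\cdot4Q^2\cdot4Bm^{1-6K}\le16Bm^{-2}\le0.01 .
\]
For a good key, passing from $\mu_\omega$ to $\mu'_\omega$ changes each mean by at most $2\ee^{-s/24}\le1/(2Q)$. For the instance of such a key, we answer $\E_{\mu_0}F$ whenever this is admissible, and give the exact mean otherwise. Outside the event just bounded, the procedure then outputs $\cN_0$.

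For a random key, a new signal $x\sim\mu_\omega$ has law $\mu_0$ and is independent of $\cN_0$, so Lemma~\ref{lem:null} applies. Now condition on the key being good, and draw $x$ from $\mu'_\omega$ instead. The probability of an error below $\epsilon/100$ is at most
\[
(0.01+49^{-m})/0.99+\ee^{-s/24}<0.1 .
\]
The same bound holds for at least one good key.
\end{proof}

\subsection{Sources from sparse parities}

We now construct sources of low rank and much smaller correlation. The interpolation step follows \cite{Daniely,AW}.

\begin{lemma}\label{lem:parity}
Let $0<p<1/2$ and let $\kappa\ge2$ be an integer. Define
\[
d=2\kappa\lceil\log(2/p)\rceil,\qquad k=\kappa d,\qquad n=\lfloor d\,m^{1/(4d)}/\ee\rfloor,
\]
and suppose that $(12\kappa)^d\le m^{1/8}$. Let $\mathcal S$ consist of the subsets of $[n]$ of size $k$, let $\mathcal G$ consist of all subsets of $[n]$, and let $\psi(S,g)=(-1)^{|S\cap g|}$. Then $\psi$ belongs to an $(r,p,R)$-source with $r\le m^{1/4}$, $R=(12\kappa)^d$ and correlation at most $m^{-\kappa/16}$. Moreover, $\binom nk\ge m^{\kappa/8}$.
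\end{lemma}

\begin{proof}
We have $n\ge d\,m^{1/(4d)}/6\ge2k\,m^{1/(8d)}$, so $\binom nk\ge(n/k)^k\ge m^{\kappa/8}$. Distinct parities are orthogonal, and hence
\[
\E_{g,g'}\big(\E_S\,\psi(S,g)\psi(S,g')\big)^2=\binom nk^{-1}.
\]
The bound on the correlation follows from the Cauchy--Schwarz inequality.

Let $V\subset L^2(\mathcal S)$ be spanned by the functions $S\mapsto\mathbf 1[T\subseteq S]$ with $|T|\le d$. Its dimension satisfies
\[
r\le\sum_{j\le d}\binom nj\le(\ee n/d)^d\le m^{1/4}.
\]
Let the entries of $\phi$ form an orthonormal basis of $V$. The quantity $\nm{\phi(S)}^2$ does not depend on the choice of this basis. Permutations of $[n]$ preserve $V$ and act transitively on $\mathcal S$. Thus $\nm{\phi(S)}^2$ is constant and equals its mean $r$. This proves Definition~\ref{def:source}(ii).

Fix $g$. Let $t_0$ be an integer nearest to $k|g|/n$, let $t_1=t_0-d/2$, and define
\[
q_g(t)=(-1)^{t_1}\sum_{j=0}^d(-2)^j\binom{t-t_1}j .
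\]
By the binomial theorem, $q_g(t)=(-1)^t$ for all integers $t$ with $|t-t_0|\le d/2$. The variable $|S\cap g|$ is hypergeometric with mean $k|g|/n$. Hoeffding's inequality for sampling without replacement \cite{Hoeffding} gives
\[
\Prob_S\big(q_g(|S\cap g|)\ne\psi(S,g)\big)\le2\exp\big(-d^2/(2k)\big)\le p .
\]
For integers $0\le t\le k$ and $j\le d$, we have $\big|\binom{t-t_1}j\big|\le\binom{2k}j$. Therefore
\[
|q_g(t)|\le2^d(2\ee k/d)^d\le(12\kappa)^d .
\]
Finally,
\begin{equation}\label{eq:expand}
\binom{|S\cap g|}j=\sum_{T\subseteq g,\ |T|=j}\mathbf 1[T\subseteq S],
\end{equation}
so the function $S\mapsto q_g(|S\cap g|)$ belongs to $V$. Let $u(g)$ be its coefficient vector in the basis $\phi$. Parseval's identity gives $\nm{u(g)}\le(12\kappa)^d$, which completes the proof of part (i).
\end{proof}

\section{Final arguments}\label{sec:final}

\begin{proof}[Proof of Theorem~\ref{thm:exist}]
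We first show that $(A,W)$ has the rNSP. Fix $v$ and write
\[
w=\Phi^*v,\quad w'=W^*v,\quad t=\frac{\sigma_s(w)_{\ell^1}}{\sqrt s},\quad t'=\frac{\sigma_s(w')_{\ell^1}}{\sqrt s},\quad
\lambda=\delta\sqrt{5\Lambda}\le\frac{1-\rho}{16}.
\]
The vector $w'-w$ has at most $5m$ nonzero entries and norm at most $\delta\nm w$. Hence $t\le t'+\lambda\nm w$. Applying the rNSP of $(A,\Phi)$ to the $s$ largest entries of $w$ gives $\nm{w_S}\le\rho t+\gamma\nm{Av}$ for all $|S|\le s$. Together with $\sigma_s(w)_{\ell^2}\le\nm w_{\ell^1}/(2\sqrt s)$ \cite[Thm.~2.5]{FR}, this yields
\[
\nm w\le\tfrac32\big(\rho t+\gamma\nm{Av}\big)+\tfrac12t\le2t'+2\lambda\nm w+2\gamma\nm{Av}.
\]
So $\nm w\le4(t'+\gamma\nm{Av})$, and for $|S|\le s$ we obtain
\[
\nm{w'_S}\le\rho t'+\gamma\nm{Av}+2\lambda\nm w\le\frac{1+\rho}2\,t'+\frac{3\gamma}2\nm{Av}.
\]
It follows that $W/(1-\delta)$ lies in the set $\mathcal W$ of square matrices that have frame bounds $1$ and $2$ and satisfy the rNSP with $A$, with constants $(1+\rho)/2$ and $2\gamma$. Theorem~\ref{thm:nesta} with $\chi=\eta$ now gives \eqref{eq:goal}.

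Given $T$ examples, choose any $W'\in\mathcal W$ under which they are all $s$-sparse. Among any $2T$ points, those orthogonal to a given column of $W'$ are exactly those in the span of some $N$ or fewer of the points. The sets $\{x:\sigma_s(W'^*x)_{\ell^1}=0\}$ therefore cut out at most $(2T+1)^{N^2}$ subsets of the $2T$ points. By the double sampling bound \cite{BEHW}, the probability that one of these sets contains all the examples and has measure below $1-\alpha$ is at most $2(2T+1)^{N^2}2^{-\alpha T/2}$. This is at most $\alpha$ for the stated number of examples. It remains to apply Theorem~\ref{thm:nesta} to $W'$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:sq}]
Let $\kappa=96K$ and $a=18\kappa\log(12\kappa)$, so that $a=O(K\log(2K))$. We apply Lemma~\ref{lem:parity} with $p=p_l$ for each $l$. Since $\lceil\log(2/p_l)\rceil\le9\log(2\Lambda l)$, the corresponding degrees $d_l$ satisfy
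\[
R_l=(12\kappa)^{d_l}\le(2\Lambda l)^a .
\]
If $C_0$ is large enough, then \eqref{eq:range} implies
\[
R_l\le m^{1/8},\qquad \Lambda,B\le m^{1/8},\qquad K\le\log m,\qquad m\ge m_0 .
\]
Thus the sources exist and have correlation at most $m^{-6K}$. Also $s\ge m^{7/8}$ and $\sum_lr_l\le m^{3/8}\le s/2$.

The numbers $R_l$ grow polynomially in $l$, whereas the digits have geometrically decreasing weights. Using $l^{2a}2^{-l/2}\le(3a)^{2a}$ and $\sum_{l\ge1}2^{-l/2}\le4$, we get
\[
6\Big(\sum_l2^{-l}R_l^2\Big)^{1/2}\le12(6a\Lambda)^a\le(2K\Lambda)^b,
\]
again for $C_0$ large enough. This bound does not involve $B$. Hence \eqref{eq:stand} holds for the stated $\epsilon$, and Lemma~\ref{lem:sq} completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:circ}]
Let $K'=\lceil C_1K/c_*\rceil$, where the absolute constant $C_1$ is specified below. Take the sources and the value of $\epsilon$ from the previous proof, with $K'$ in place of $K$. For fixed $B$, condition \eqref{eq:range} holds for all large $m$. The parameters $k_l$ and $p_l$ of the $B$ sources do not depend on $m$. The parameters $n_l$ tend to infinity and satisfy $n_l\le m$ and $n_l^{k_l}\ge m^{12K'}$.

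Put $Q=m^K$. By \eqref{eq:expand}, the vector $u_l(g)$ is a fixed linear image of an easily computed integer vector of length at most $m^{1/4}$. Therefore a circuit of size $m^{O(K)}$, with the required constants built in, computes admissible approximations of $x$ and $y$ from $(g_l)$, $(z_{il})$ and the leading digits of $\zeta$. It does not use the key. We supply these approximations to the procedure.

Suppose that a circuit procedure of size $Q$ fails for no good key. Consider the following test, which has size $m^{O(K)}$. It takes the arrays $(g_l),(z_{il})$ of $Q+1$ signals. It runs the procedure with the first $Q$ signals as examples and with noisy measurements of the last one. It accepts if the error is below $\epsilon/100$ and rejects if the error exceeds $\epsilon/80$.

If the signals come from $\mu_\omega$ for a random key, then by Lemma~\ref{lem:good} the test accepts with probability at least
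\[
0.99\,\big(0.1-(Q+1)\ee^{-s/24}\big)\ge0.09 .
\]
Suppose instead that all the bits $z_{il}$ are independent and uniform. The last signal is then independent of the examples. Each $y$ has at most $3^{2m}$ admissible approximations, so Lemma~\ref{lem:null} and a union bound show that the test accepts with probability at most $(9/49)^m\le0.01$.

Pass from the first case to the second in $hB$ steps. At each step, choose one pair $(i,l)$ and replace the bits $z_{il}$ of all the signals by independent uniform signs. Some step changes the acceptance probability by at least $\theta=1/(50mB)$. For this step, fix the sign $\tau_{il}$ and all the other randomness, apart from $S_{il}$, the sets $g_l$ and the bits being replaced, at values that preserve the gap. The result is a circuit of size $m^{O(K)}$. It distinguishes, with advantage $\theta$, examples of a uniformly random $k_l$-sparse parity with noise rate $p_l$ from examples with uniform labels.

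We use this circuit to recover any fixed $S$. For $j\in[n_l]$, resample the membership of $j$ in every set $g$. If $j\notin S$, the examples keep their law. If $j\in S$, their labels become uniform and independent of the sets. Applying one random permutation of $[n_l]$ to a batch of examples makes $S$ uniform. Thus $O(\theta^{-2}\log n_l)$ fresh batches decide whether $j\in S$, with error probability at most $1/(3n_l)$. Doing this for every $j$ gives a circuit of size at most $m^{C_1K}$, for an absolute constant $C_1$ and all large $m$. Since $m^{C_1K}\le n_l^{c_*k_l}$, this contradicts Assumption~\ref{ass:par}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:rigid}]
Given a large $r$, let $m=\lceil(r\log^2r)^{1+\alpha}\rceil$ and $B=\lceil3K\log_2m\rceil$. Then $m\le r^2$, $s\ge\sqrt m$ and $Br\le s/2$. Moreover, $p_B\ge2c/(r^\alpha\log^4r)$ for some $c>0$ that depends only on $K$.

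Suppose that a Hadamard matrix $\psi$ of order $n\ge r^{13K}$ differs from a real matrix of rank $r$ in fewer than $p_Bn^2/2$ entries. Let $\mathcal S$ index the rows, and let $\mathcal G$ index the columns with at most $p_Bn$ differing entries. Then $|\mathcal G|\ge n/2$. Write the matrix of rank $r$ as $\langle\phi(S),u(g)\rangle$, with the factors scaled so that $\nm{\phi(S)}\le1$. For some finite $R$, this is an $(r,p_l,R)$-source for every $l\le B$. Since distinct columns of $\psi$ are orthogonal, its correlation is $1/|\mathcal G|\le m^{-6K}$.

Use this source for every digit, and choose $\epsilon$ small enough for \eqref{eq:stand}. By Lemma~\ref{lem:sq}, every procedure of cost $m^K$ fails on some $(\epsilon,B)$-instance. But $m^K\eta\le m^{-K}\epsilon<\epsilon/100$, which contradicts the hypothesis.
\end{proof}

\section{Conclusions}\label{sec:conc}

Sparsity and the robust null space property guarantee that a small, stable and accurate network exists, and that polynomially many examples determine one. They do not guarantee that any comparable reconstruction map can be trained efficiently, even from an almost correct transform. A theory of learned unrolling must therefore use further properties of the data. In our examples the small coefficients depend on the large ones in an intricate way, whereas the positive results of \cite{SWW,SQW} assume independent coefficients. It would be valuable to find a condition between these extremes that is plausible for images.

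Two questions about the lower bounds remain open. The first is whether training is still hard when $m=s^{1+\alpha}$ for a fixed $\alpha>0$. Theorem~\ref{thm:rigid} gives a barrier to a positive result for $\alpha<1$, but it is not a proof of hardness. The second concerns signals that are exactly sparse in an exactly orthonormal basis. Our signals are exactly sparse under $W$, which is nearly unitary, and nearly sparse in $U$, which is unitary. We do not know whether both can be exact at once.

\end{document}
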